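# CHIMERAS SURVIVE CONSENSUS: ALMOST ALL $K^L$ BINDINGS CAN BE STABLE IN MULTI-MODAL ASSOCIATIVE MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Multi-modal Transformer Associative Memory (mTAM) makes $L$ modalities share one softmax over $K$ prototypes, with the aim of reducing the number of cross-modal assignments at equilibrium from $K^L$ to $K$. We show that this reduction can fail completely when assignments are read from the modality states. We take independent uniform spherical keys, fixed $L\ge2$, a fixed effective inverse temperature $\beta>1$, and $K\approx e^{\alpha Ld}$ with $d\to\infty$. When modalities and banks are matched one to one, we determine a sharp load $\alpha_{\rm ch}$, always strictly below the retrieval capacity. Above it, with high probability, all but $o(K^L)$ assignments have a stable fixed point within distance $(\log d)^3$ of the rescaled chimera, a vector of norm $\Theta(\sqrt d)$. Below it, only $o(K^L)$ assignments have a closely aligned local minimum. On every regular interaction graph with distinct in-neighbourhoods, stable fixed points realize $(1-o(1))K^L$ assignments whenever $\alpha_{\rm ch}<\alpha<1/(2L^2)$. This window is non-empty for $\beta$ near 1, and almost all prototypes are retrieved in it. The proof locates attractors near prescribed points through a second-moment argument that covers Gaussian and heavy-tailed fluctuations together.

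## 1 INTRODUCTION

A *chimeric state* of a multi-modal memory is a stable configuration in which different modalities hold different prototypes. Decoupled attention admits $K^L$ assignments of prototypes to modalities, and only $K$ of them are coherent. Agliari et al. (2026) proposed Consensus Split-Bank Attention (CSA) to remove the others. CSA updates every modality from one posterior, so all modalities use the same attention weights (their Proposition 1). They conclude that only $K$ bindings remain at equilibrium.

The output of the memory, however, is the tuple of modality states. These are averages of different banks, and common weights need not bring them close to a common prototype. The same authors define chimeras at this level in their Appendix C.4: at a fixed point, two modalities give their highest scores to different prototypes. We ask how far the guarantee on the weights extends to the states.

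Existing theory does not answer this question. Spurious attractors are classical in Hebbian networks (Amit et al., 1985), and they occur for softmax memories and Gaussian mixtures (Ramsauer et al., 2020; Edelsbrunner et al., 2013; Schimmenti & Ciarchi, 2026). For exponentially many random patterns, Lucibello & Mézard (2024) obtained the retrieval threshold from the Random Energy Model (REM), and Petrova et al. (2026) described a collective non-retrieval basin. Those two analyses work at leading exponential order, where that basin is flat in every angular direction. They do not locate the fixed points inside it.

We prove that the trivial upper bound $K^L$ is asymptotically attained, with random keys and at loads where retrieval works. For one-to-one graphs, almost every chimera is reproduced, with cosine tending to one in every modality, above an explicit and sharp load (Theorem 1). On other regular graphs almost every assignment is still read out in an explicit window of loads, provided no two modalities read identical banks (Theorem 2). Both lower bounds come from a localization theorem, which places an attractor within polylogarithmic distance of a prescribed point (Theorem 3). Proofs are in Appendices A–D.

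## 2 THE MTAM FRAMEWORK AND ITS READOUT

Fix $L\ge2$ and $\alpha>0$. Put $N=Ld$ and $K=\lceil e^{\alpha N}\rceil$. Prototype $\mu$ is $k_\mu=(k^1_\mu,\dots,k^L_\mu)\in\mathbb R^N$, and all keys $k^b_\mu$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. "With high probability" (w.h.p.) refers to $d\to\infty$.

The interaction graph is *$q$-regular*: each modality reads $q$ banks and each bank is read by $q$ modalities. Its normalized adjacency matrix $\bar A=A/q$ is doubly stochastic and acts blockwise on $\mathbb R^N$. The case $q=1$ includes the directed ring and two modalities that read each other's banks. In that case we relabel the banks so that $\bar A$ is the identity.

**Energy and dynamics.** We write $\beta$ for the effective inverse temperature ($\tilde\beta$ in Agliari et al.) and fix $\beta>1$. The energy and the CSA update are

$$\mathcal E(z)=\tfrac12\|z\|^2-\beta^{-1}\log Z(\bar A^\top z),\qquad Z(u)=\sum_{\mu}e^{\beta\langle u,k_\mu\rangle},\tag{1}$$

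$$T(z)=\sum_\mu p_\mu\,\bar Ak_\mu,\qquad p_\mu\propto e^{\beta\langle z,\bar Ak_\mu\rangle}.$$

An *attractor* is a critical point of $\mathcal E$ with positive definite Hessian. Since $DT=\mathrm{Id}-\nabla^2\mathcal E=\beta\,\mathrm{Cov}_p(\bar Ak)$, an attractor is an exponentially stable fixed point of $T$.

**Reading out a binding.** The score that modality $a$ gives to prototype $\mu$ is its per-layer logit $\ell^a_\mu(z)=\langle z^a,(\bar Ak_\mu)^a\rangle$. A state *realizes* $\boldsymbol\mu=(\mu_1,\dots,\mu_L)$ if $\mu_a$ is the unique maximizer of $\ell^a_\mu(z)$ for every $a$. For $q=1$ these are the scores in Eqs. 14–15 of Agliari et al., and the *chimera* of $\boldsymbol\mu$ is

$$k_{\boldsymbol\mu}=(k^1_{\mu_1},\dots,k^L_{\mu_L}).$$

**Rate functions.** Define

$$I(m)=-\tfrac12\log(1-m^2),\qquad \zeta(s)=\max_{|m|<1}\{sm-I(m)\},\qquad M=\zeta'.$$

Thus $M(s)$ solves $m/(1-m^2)=s$. Set

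$$r=\sqrt{1-1/\beta},\qquad \kappa=\beta r,\qquad \chi(\alpha,s)=\min_{1\le\gamma\le2}\frac{\alpha+\zeta(\gamma s)}{\gamma},\qquad \chi=\chi(\alpha,\kappa).\tag{2}$$

Note that $M(\kappa)=r$ and $I(r)=\frac12\log\beta$.

**Retrieval.** Prototype $\mu$ is *retrieved* if an attractor lies within $o(1)$ of $\bar Ak_\mu$. The next statement only serves to place our results inside the retrieval phase. Its first threshold is that of Lucibello & Mézard (2024).

**Proposition 1 (Retrieval).** *W.h.p., $(1-o(1))K$ prototypes are retrieved if $q=1$ and $\alpha<\alpha_{\rm ret}:=\beta-\zeta(\beta)$. The same holds for any $q$ if $\alpha<(\beta-\beta^2/2)/q$.*

## 3 CHIMERA THEORY: FLUCTUATIONS PIN THE ASSIGNMENTS

**Critical load.** Define

$$\alpha_{\rm ch}=\max\Big\{I(r),\ \max_{1\le\gamma\le2}\big[\gamma\kappa/L-\zeta(\gamma\kappa)\big]\Big\}
=\begin{cases}2\kappa/L-\zeta(2\kappa),& M(2\kappa)\le 1/L,\\[2pt] -\frac12\log(1-L^{-2}),& r\le 1/L\le M(2\kappa),\\[2pt] \frac12\log\beta,& 1/L\le r.\end{cases}\tag{3}$$

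The second form follows because the bracket is concave in $\gamma$, with derivative $\kappa(1/L-M(\gamma\kappa))$. By (2),

$$\alpha>\alpha_{\rm ch}\iff \alpha>I(r)\ \text{ and }\ \chi>\kappa/L.\tag{4}$$

We have $\alpha_{\rm ch}\to0$ as $\beta\downarrow1$. Since $M(\beta)>\max(r,1/2)$, we also have

$$\alpha_{\rm ch}\le\max\{I(r),I(1/L)\}<I(M(\beta))<I(M(\beta))+\beta(1-M(\beta))=\alpha_{\rm ret}.\tag{5}$$

**Theorem 1 (Sharp Chimera Transition).** *Let $q=1$.*

***(i)*** *If $\alpha>\alpha_{\rm ch}$, then w.h.p. all but $o(K^L)$ tuples $\boldsymbol\mu$ are realized by an attractor $z$ with*

$$\|z-r\,k_{\boldsymbol\mu}\|\le(\log d)^3 .$$

***(ii)*** *If $\alpha<\alpha_{\rm ch}$, there is $\varepsilon>0$ such that w.h.p. only $o(K^L)$ tuples admit a local minimum $z$ of $\mathcal E$ with $\cos(z^a,k^a_{\mu_a})\ge1-\varepsilon$ for all $a$.*

By (5), every $\beta>1$ has an interval of loads in which the memory holds almost all its prototypes and almost all their chimeras. In each modality, the chimeric attractor points along the chosen key up to an angle $O(d^{-1/2}\log^3d)$. Its length is reduced by the factor $r\ge1-1/\beta$.

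**Other topologies.** Two modalities that read the same set of banks have equal states and equal logits after one update. Among regular graphs, this is the only obstruction in the following window.

**Theorem 2 (Regular Graphs).** *Suppose that the graph is $q$-regular and that $A$ has pairwise distinct rows. If $\alpha_{\rm ch}<\alpha<1/(2L^2)$, then w.h.p. $(1-o(1))K$ prototypes are retrieved and $(1-o(1))K^L$ tuples are realized by attractors.*

These loads lie below the critical load $1/(2q)$ that Agliari et al. predict for independent keys. In both theorems the winning logits lead by a margin proportional to $d$.

**Localization.** Link two modalities when they read a common bank, and call the connected components *classes*. Let

$$\mathcal R(\rho)=\{z:\ \|z^a\|=\rho\sqrt d\ \text{ for all }a,\ \ z^a\text{ is constant on each class}\}.$$

This is a product of spheres, one for each class.

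**Theorem 3 (Attractors near Prescribed Points).** *Let the graph be regular, let $\alpha>I(r)$, and fix $\varepsilon>0$. Condition on the prototypes in a fixed set $S$ of at most $L$ indices. Let $z^\circ\in\mathcal R(r)$ depend only on those prototypes, and suppose that*

$$\beta\langle z^\circ,\bar Ak_\mu\rangle\le(\chi-\varepsilon)N\qquad(\mu\in S).$$

*Then, with conditional probability $1-o(1)$ uniformly in these data, an attractor lies within $(\log d)^3$ of $z^\circ$.*

**Mechanism.** If $Z$ is replaced by its expectation, all of $\mathcal R(r)$ consists of minima, up to a small correction of the radius. For $\alpha>I(r)$ the fluctuations of $Z$ have size $e^{\chi N+o(N)}$, exponentially smaller than its mean. Along $\mathcal R(r)$ the mean exerts no force, so the fluctuations decide where the attractors lie. For $q=1$, a constituent of a chimera pulls the state towards coherence with strength $e^{\kappa N/L+o(N)}$. Condition (4) says that the fluctuations are stronger than this pull.

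**Outline of the proof.** We count approximate local maxima of the fluctuation field in a small ball. Each candidate is weighted by a likelihood ratio that removes the heaviest prototypes and adds moderately heavy ones. This makes the Hessian negative definite at a cost $(\log N)^{o(N)}$. A Fourier representation shows that candidates at distance at least $\log N$ are asymptotically uncorrelated. Nearby candidates repel each other, because the fourth derivative of each summand along a geodesic is bounded below. The volume of the ball then outweighs the cost.

## 4 THE CHIMERA STRESS TEST

Agliari et al. start CSA in a chimera with $K=12$ and observe that it is resolved in one step. At exponential load an unbiased chimeric start can persist for exponentially many steps, even inside the retrieval phase.

**Proposition 2 (Exponentially Long Freezing).** *Let $q=1$ and $I(M(\beta))<\alpha<\alpha_{\rm ret}$. There is $c>0$ such that w.h.p., for all but $o(K^L)$ tuples, the trajectory from $z_0=k_{\boldsymbol\mu}$ satisfies $\cos(z^a_t,k^a_{\mu_a})\ge1-e^{-cd}$ for all $a$ and all $t\le e^{cd}$.*

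Table 1 evaluates the thresholds for two modalities. Its rows cover the three branches of (3).

| $\beta$ | $r$ | $\frac12\log\beta$ | $\alpha_{\rm ch}$ | $I(M(\beta))$ | $\alpha_{\rm ret}$ |
|---|---|---|---|---|---|
| 1.01 | 0.100 | 0.005 | 0.081 | 0.243 | 0.626 |
| 1.2 | 0.408 | 0.091 | 0.144 | 0.294 | 0.694 |
| 2 | 0.707 | 0.347 | 0.347 | 0.470 | 0.909 |
| 10 | 0.949 | 1.151 | 1.151 | 1.176 | 1.664 |

Table 1: Thresholds for $L=2$ and $q=1$, computed from the formulas.

## 5 CONCLUSION, LIMITATIONS & FUTURE WORK

A shared softmax does not by itself reduce the number of stable bindings, even by a constant factor. With independent spherical keys and one-to-one wiring, almost all chimeras become attractors, up to rescaling, at the load (3), before retrieval is lost.

**Positioning.** The Gaussian and stable fluctuation regimes of a REM partition function at a single point are known (Bovier et al., 2002; Ben Arous et al., 2005). Biroli & Mézard (2024) derived them for kernel density estimators, and our exponent $\chi$ is the corresponding fluctuation scale. Counting critical points by their first two moments comes from the theory of Gaussian spin glasses (Auffinger et al., 2013; Subag, 2017). Geshkovski et al. (2024) used the Kac–Rice formula for the expected number of modes of a one-dimensional kernel estimator. We know of no earlier result that places attractors of a random softmax memory near prescribed non-stored points, or that counts the bindings of CSA.

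**Limitations & future work.** The results are asymptotic and concern independent spherical keys at exponential load. They cover almost all tuples, rather than all. The converse is proved only for $q=1$ and closely aligned states, and the case $\alpha=\alpha_{\rm ch}$ is left open. We prove no macroscopic lower bound on the basins of the chimeric attractors, and Proposition 2 does not identify the eventual limit of the trajectory. Irregular graphs and correlated or learned keys remain to be studied.

## A NOTATION AND STANDARD FACTS

Positive constants $c,C$ may change from line to line and do not depend on $d$. Inequalities are asserted for large $d$. The law of a prototype is $\pi$. It satisfies $\mathbb E e^{\langle u,k\rangle}\le e^{\|u\|^2/2}$.

The cosine $m$ between a key and a fixed direction has density proportional to $(1-m^2)^{(d-3)/2}$. Put $\zeta_d(s)=d^{-1}\log\mathbb Ee^{sdm}$ and $M_d=\zeta_d'$. Laplace's method gives $\zeta_d\to\zeta$, $M_d=M+O(1/d)$ and $M_d'\to M'$, locally uniformly. We write

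$$\mathcal Z(u)=\mathbb Ee^{\beta\langle u,k\rangle}=\exp\Big(d\sum_b\zeta_d\big(\beta\|u^b\|/\sqrt d\big)\Big).$$

Legendre duality gives

$$\frac{\partial}{\partial\gamma}\,\frac{\alpha+\zeta(\gamma s)}{\gamma}=\frac{I(M(\gamma s))-\alpha}{\gamma^2}.\tag{6}$$

In a fixed, bounded family of distinct keys, all pairwise inner products are $o(d)$ w.h.p. If a property holds w.h.p. for one tuple of distinct indices, then by symmetry and Markov's inequality it holds w.h.p. for all but $o(K^L)$ tuples. It therefore suffices to treat one such tuple, and likewise one prototype.

For a Poisson process $\Pi$ with finite intensity $\lambda$ and a bounded complex function $J$,

$$\mathbb E\prod_{x\in\Pi}J(x)=\exp\int(J-1)\,d\lambda.\tag{7}$$

## B FORMAL DERIVATIONS: MEAN LANDSCAPE & FLUCTUATIONS

### B.1 A Manifold of Mean Minima

**Lemma 1.** *There is $r_d=r+O(1/d)$ such that every point of $\mathcal R(r_d)$ is critical for*

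$$\bar{\mathcal E}(z)=\tfrac12\|z\|^2-\beta^{-1}\log\mathcal Z(\bar A^\top z).$$

*At these points $\nabla^2\bar{\mathcal E}\succeq c$ on the normal space of $\mathcal R(r_d)$.*

*Proof.* We have $M(\beta r)=r$ and $\beta M'(\beta r)=(1-r^2)/(1+r^2)<1$. Hence $M_d(\beta r_d)=r_d$ has a solution $r_d=r+O(1/d)$, and $\theta:=\beta M_d'(\beta r_d)\le1-c$.

Block $b$ of $\nabla(\beta^{-1}\log\mathcal Z)(u)$ is $\sqrt d\,M_d(\beta\|u^b\|/\sqrt d)\,u^b/\|u^b\|$. For $z\in\mathcal R(r_d)$ and $u=\bar A^\top z$ this equals $u^b$, and $\bar Au=z$. So $z$ is critical.

On one class, let $P_\parallel$ project onto the common direction of the $z^a$, and let $P_\perp$ be its complement. The Hessian on that class is

$$(\mathrm{Id}-\bar A\bar A^\top)\otimes P_\perp+(\mathrm{Id}-\theta\bar A\bar A^\top)\otimes P_\parallel .$$

There $\bar A\bar A^\top$ is symmetric, stochastic and irreducible, so its top eigenvalue $1$ is simple, with constant eigenvector. The kernel of the Hessian is therefore the tangent space, and all other eigenvalues are at least $c$. □

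### B.2 A Uniform Fluctuation Bound

**Lemma 2.** *Let $Z'$ be the partition function of $K'\le e^{\alpha'N+o(N)}$ independent prototypes. Let $u_0$ be deterministic, with all block norms equal to $s\sqrt d$. For fixed $j\ge0$ and any $\rho\ge0$,*

$$\mathbb E\sup_{\|u-u_0\|\le\rho}\|D^j(Z'-K'\mathcal Z)(u)\|\le\exp\big(N\chi(\alpha',\beta s)+\beta\rho\sqrt N+o(N)\big).$$

*Proof.* Put $t_\mu=e^{\beta\langle u_0,k_\mu\rangle}$ and $\mathsf T_i=\sum_\mu(t_\mu k_\mu^{\otimes i}-\mathbb E\,t_\mu k_\mu^{\otimes i})$. For $1\le\gamma\le2$, symmetrization in the Hilbert–Schmidt norm and Jensen's inequality give

$$\mathbb E\|\mathsf T_i\|\le2N^{i/2}\,\mathbb E\Big(\sum_\mu t_\mu^2\Big)^{1/2}\le2N^{i/2}\big(K'\,\mathbb Et_1^\gamma\big)^{1/\gamma}.$$

Expanding the exponential about $u_0$ bounds the supremum by $\sum_i\beta^{i+j}\rho^i\|\mathsf T_{i+j}\|/i!$. Sum the series and optimize over $\gamma$. □

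## C FORMAL DERIVATIONS: LOCAL MAXIMA OF THE FLUCTUATION FIELD

Throughout this appendix $\alpha>I(r)$.

### C.1 Geometry and Scale

A class reads as many banks as it has modalities, and different classes read disjoint sets of banks. So $\bar A^\top$ maps $\mathcal R(r_d)$ isometrically onto a product of spheres $\mathcal M$, of dimension $N'\in[d-1,N]$. These spheres have radii of order $\sqrt d$. A geodesic ball of radius $\rho=O(\log^3d)$ therefore has volume

$$e^{O(N)}(\rho/\sqrt N)^{N'}.\tag{8}$$

For $w\in\mathcal M$ and a prototype $x$, write $m_b=\cos(w^b,x^b)$ and $m=(m_b)_b$. For a tangent vector $v$ at $w$, put $y_v(x)=\beta\langle v,x\rangle$. Given $m$, the components of the $x^b$ orthogonal to $w^b$ are independent and uniform on spheres. For a unit vector $v$, the variable $y_v$ is therefore conditionally symmetric, with

$$\mathbb E[y_v^2\mid m]=\frac{\beta^2d}{d-1}\sum_b\|v^b\|^2(1-m_b^2),\qquad \mathbb E[e^{cy_v^2}\mid m]\le2.\tag{9}$$

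A unit-speed geodesic $w(t)$ with initial velocity $v$ satisfies $\ddot w^b=-\|v^b\|^2w^b/(r_d^2d)$. Hence the score $h(t)=\beta\langle w(t),x\rangle$ satisfies

$$h'=y_{\dot w},\quad |h'|\le\beta\sqrt N,\quad h''=-\frac\beta{r_d}\sum_b\|v^b\|^2m_b(t),\quad |h'''|\le\frac C{\sqrt d},\quad |h''''|\le\frac Cd.\tag{10}$$

Let $\Pi$ be a Poisson process of intensity $\lambda=K_0\pi$, where $K-L\le K_0\le K$. Put

$$n=N\sqrt{\log\log N},\qquad \eta=N^{-8},\qquad \omega_u(x)=e^{\beta\langle u,x\rangle}/\sigma,\qquad f(u)=\sum_{x\in\Pi}\omega_u(x).$$

The scale $\sigma$ is defined by $\int\min(1,\omega_w^2)\,d\lambda=n$ for $w\in\mathcal M$. By rotation invariance, neither $\sigma$ nor $\mathbb Ef(w)$ depends on $w\in\mathcal M$. We write $\omega=\omega_w$ when $w$ is fixed, and set $\varphi(s)=\int\min(1,s^2\omega^2)\,d\lambda$.

**Lemma 3 (Fluctuation Scale).** *There are $\gamma_0>1$ and $\delta>0$ such that:*

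1. *$\log\sigma=\chi N+o(N)$, and $\chi<\alpha+\zeta(\kappa)$.*
2. *$\varphi(s)\le ns^{\gamma_0}$ for $s\le1$, and $\varphi(s)\ge ns$ for $1\le s\le N$.*
3. *The set $W=\{x:\ r+\delta\le m_b\le1-\delta\text{ for all }b\}$ satisfies $\int_{W^c}\min(1,\omega^2)\,d\lambda\le e^{-cN}$.*

*Proof.* By (6) and $\alpha>I(M(\kappa))$, the function $(\alpha+\zeta(\gamma\kappa))/\gamma$ has a unique minimizer $\gamma_*$ on $(0,2]$, and $\gamma_*>1$. Its minimum is thus $\chi$, and $\chi<\alpha+\zeta(\kappa)$.

Let $\Phi(\tau)=\int\min(1,e^{2(\beta\langle w,x\rangle-\tau)})\,d\lambda$, and let $\bar m$ denote the average of the $m_b$. Laplace's method and the minimax theorem give $N^{-1}\log\Phi(Nt)\to\Theta(t)$, where

$$\Theta(t)=\max_m\Big[\alpha-\frac1L\sum_bI(m_b)+\min\{0,2(\kappa\bar m-t)\}\Big]=\min_{0\le\gamma\le2}\big[\alpha+\zeta(\gamma\kappa)-\gamma t\big].$$

So $\Theta$ is positive for $t<\chi$ and negative for $t>\chi$, and $\Theta'(\chi)=-\gamma_*$. Since $\Phi$ is monotone and $\Phi(\log\sigma)=n=e^{o(N)}$, claim 1 follows.

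At $t=\chi$ the strictly concave maximization has the unique solution $m_b=M(\gamma_*\kappa)\in(r,1)$. For small $\delta$ this point is interior to the box defining $W$. Laplace's upper bound on the complement gives claim 3.

The function $\Phi$ is a convolution of log-concave functions, hence log-concave. So $\log(\varphi(e^t)/n)$ is concave in $t$, and it vanishes at $0$. Choose $\gamma_0\in(1,\gamma_*)$, and then $\epsilon>0$ with $\Theta(\chi-\epsilon)>\gamma_0\epsilon$. The concave function is at least $\gamma_0t$ at $t=\epsilon N$. It is therefore at least $\gamma_0t$ on $[0,\epsilon N]$ and at most $\gamma_0t$ for $t\le0$. This is claim 2. □

For $t\ge1$ we have $\lambda(\omega>t)\le\varphi(1/t)\le nt^{-\gamma_0}$. Also $2n\le\varphi(2)\le n+4\int_{\omega\le1}\omega^2d\lambda$. Consequently

$$\int_{\omega>1}\omega\,d\lambda\le Cn,\qquad \frac n4\le\int_{\omega\le1}\omega^2\,d\lambda\le n.\tag{11}$$

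Furthermore, for all $s\ge0$,

$$\int_{W\cap\{\omega\le1\}}\min(1,s^2\omega^2)\,d\lambda\ge cn\min(s^2,s,N).\tag{12}$$

For $s\le4$ this follows from (11) and claim 3. For $4\le s\le N$ the left side is at least $ns-n-s^2e^{-cN}$. For larger $s$ it follows by monotonicity.

### C.2 Weighting by a Small Gradient

From now on $\nabla f$ and $\nabla^2f$ are the Riemannian gradient and Hessian on $\mathcal M$. Fix $w$, and let $\xi\sim\mathcal N(0,\eta^{-2}\mathrm{Id})$ in the tangent space at $w$.

Call a bounded function $J\ge0$ *even* if it is unchanged when the components of the $x^b$ orthogonal to $w^b$ all change sign. For even $J$, the Gaussian Fourier transform and (7) give

$$\mathbb E\Big[e^{-\|\nabla f(w)\|^2/2\eta^2}\prod_{x\in\Pi}J(x)\Big]=e^{\int(J-1)d\lambda}\,G(J),\tag{13}$$

where

$$G(J)=\mathbb E_\xi e^{-\psi_J(\xi)},\qquad\psi_J(\xi)=\int J\,\big(1-\cos(\omega y_\xi)\big)\,d\lambda.$$

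The sine term vanishes by evenness.

**Lemma 4.** *If $J\le C\mathbf 1_{\omega\le1}$, then $G(J)\ge e^{-CN}(\eta/\sqrt n)^{N'}$. If $\pi(J\ge\frac12\mid m)\ge\frac12$ whenever $\omega\le1$, then $G(J)\le e^{CN}(\eta/\sqrt n)^{N'}$. The same bounds hold when $\eta$ is replaced by $\sqrt2\eta$.*

*Proof.* In the first case, (9) and (11) give $\psi_J(\xi)\le Cn\|\xi\|^2$. Hence $G(J)\ge(1+Cn/\eta^2)^{-N'/2}$.

For the second case, condition on a value of $m$ allowed by $W$, and let $v$ be a unit tangent vector. Some block has $\|v^b\|^2\ge1/L$. That block's contribution to $y_v$ has density at most $C$, so $y_v$ does too. By (9), $|y_v|\le C_1$ with probability at least $7/8$. For $t>0$, the set

$$\{y:\ |y|\le C_1,\ \mathrm{dist}(ty,2\pi\mathbb Z)\le\epsilon\min(1,t)\}$$

has length $O(\epsilon)$ uniformly in $t$. Choosing $\epsilon$ small shows that $1-\cos(ty_v)\ge c\min(1,t^2)$ with probability at least $3/4$. This event meets $\{J\ge\frac12\}$ with probability at least $1/4$ when $\omega\le1$. By (12),

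$$\psi_J(\xi)\ge cn\min(\|\xi\|^2,\|\xi\|,N).$$

The density of $\xi$ is at most $\eta^{N'}$, so

$$G(J)\le e^{-cnN}+\eta^{N'}\!\int\big(e^{-cn\|\xi\|^2}+e^{-cn\|\xi\|}\big)d\xi\le e^{-cnN}+\Big(\frac{C\eta}{\sqrt n}\Big)^{N'}+\Big(\frac{C\eta\sqrt N}{n}\Big)^{N'}.$$

Since $n\ge N$, the claim follows. □

### C.3 The First Moment

For a constant $B\ge1$, to be fixed in the next proof, define

$$H_w=(1+B\omega_w)\mathbf 1_{\omega_w\le1},\qquad \mathcal L_w=e^{-\int(H_w-1)d\lambda}\prod_{x\in\Pi}H_w(x),\qquad \Lambda_w=\mathcal L_w\,e^{-\|\nabla f(w)\|^2/2\eta^2}.$$

Here $\mathcal L_w$ is the density of the law $\mathbb P_w$ of a Poisson process with intensity $H_w\lambda$. By (13), Lemma 4 and (7),

$$g:=\mathbb E\Lambda_w=G(H_w)=e^{O(N)}(\eta/\sqrt n)^{N'},\qquad \mathbb E\mathcal L_w^2=e^{\int(H_w-1)^2d\lambda}\le e^{B^2n}.\tag{14}$$

In particular $g\ge e^{-CN\log N}$. Let $F=f-\mathbb Ef$, viewed as a function on $\mathbb R^N$. Call $w$ *good* if:

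- **(G1)** $0<\mathcal L_w\le e^{(B^2+1)n}$. In particular, $\omega_w\le1$ on $\Pi$.
- **(G2)** $\|\nabla f(w)\|\le\eta\sqrt n$.
- **(G3)** $\nabla^2f(w)\preceq-n\,\mathrm{Id}$.
- **(G4)** $|\partial_v^jF(u)|\le N^4$ for $0\le j\le3$, all unit $v\in\mathbb R^N$, and all $u$ with $\|u-w\|\le N^{-1/2}$.

**Lemma 5.** *For a sufficiently large constant $B$, we have $\mathbb E[\Lambda_w\mathbf 1_{w\text{ good}}]=(1-o(1))g$.*

*Proof.* Write $H=H_w$. We show that the failure of each condition contributes $o(g)$ to $\mathbb E\Lambda_w$.

**(G1).** Since $H^2\ge H$, (13) gives $\mathbb E[\Lambda_w\mathcal L_w]=e^{\int(H-1)^2d\lambda}G(H^2)\le e^{B^2n}g$. Markov's inequality bounds the contribution by $e^{-n}g$.

**(G2).** On failure, $e^{-\|\nabla f\|^2/2\eta^2}\le e^{-n/4}e^{-\|\nabla f\|^2/4\eta^2}$. By Lemma 4 the contribution is at most $e^{-n/4+CN}g$. This is $o(g)$ because $n/N\to\infty$.

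**(G3).** For a unit tangent vector $v$,

$$\nabla^2f(w)[v,v]=\sum_{x\in\Pi}Q_v(x),\qquad Q_v=\omega\,(y_v^2+h''(0)).$$

The function $Q_v$ is invariant under the sign change of C.2. By (9) and (10),

$$\mathbb E[Q_v\mid m]=\omega\sum_b\|v^b\|^2\Big[\frac{\beta^2d}{d-1}(1-m_b^2)-\frac{\beta m_b}{r_d}\Big].$$

The bracket is bounded. It is $O(1/d)$ at $m_b=r$, and its slope is at most $-\beta$ for $m_b\ge0$. Thus $\mathbb E[Q_v\mid m]\le-\delta\omega$ on $W$.

Since $\mathbb Ef$ is constant on $\mathcal M$, we have $\int Q_v\,d\lambda=0$. Lemma 3 and (11) now give

$$\bar Q_v:=\int HQ_v\,d\lambda=B\int_{\omega\le1}\omega Q_v\,d\lambda-\int_{\omega>1}Q_v\,d\lambda\le-\frac{B\delta n}4+Cn+o(n),$$

with $C$ independent of $B$. Fix $B$ so that $\bar Q_v\le-3n$ for all unit $v$.

When $\omega\le1$ and $|\theta|$ is below a small constant, (9) gives

$$\mathbb E[e^{\theta Q_v}-1-\theta Q_v\mid m]\le C\theta^2\omega^2,\qquad \pi(e^{\theta Q_v}\ge\tfrac12\mid m)\ge\tfrac12.$$

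Apply (13) and Lemma 4 to $J=He^{\theta Q_v}$. This yields

$$\mathbb E\Big[\Lambda_w\exp\Big(\theta\big(\nabla^2f(w)[v,v]-\bar Q_v\big)\Big)\Big]\le e^{C\theta^2n+CN}g.$$

Taking small $\theta$ of either sign, the event $|\nabla^2f(w)[v,v]-\bar Q_v|>n$ contributes at most $e^{-cn}g$. Take a union bound over a $\frac14$-net of the unit tangent sphere with at most $9^{N'}$ points. Outside a contribution $o(g)$, the quadratic form $\nabla^2f(w)[v,v]-\bar Q_v$ then has operator norm at most $2n$, which implies (G3).

**(G4).** The contribution is at most the $\mathbb P_w$-probability of failure. Fix $u,v,j$. The summands of $\partial_v^jf(u)$ are bounded in absolute value by $CN^{3/2}\omega_w$. Under $\mathbb P_w$ they are therefore at most $CN^{3/2}$, and their sum has variance at most $CN^3n$. By (11), the $\mathbb P_w$-mean of $\partial^j_vF(u)$ has absolute value at most

$$CN^{3/2}\int|H-1|\,\omega\,d\lambda\le CN^{3/2}n.$$

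Bernstein's inequality for Poisson sums gives $\mathbb P_w(|\partial_v^jF(u)|>N^4/2)\le e^{-cN^{5/2}}$.

Except with probability $e^{-cK}$, the process has at most $CK$ points. Then $\partial_v^jF(u)$ is $e^{CN}$-Lipschitz in $(u,v)$, and a net of $e^{CN^2}$ pairs suffices. The total failure probability is at most $e^{-cN^{5/2}}=o(g)$. □

### C.4 Repulsion at Short Distances

Put $t_0=4\eta/\sqrt n$ and $t_1=1/\log N$.

**Lemma 6.** *If $w,w'\in\mathcal M$ are at geodesic distance $t\in[t_0,t_1]$, the probability that both are good is at most $e^{-n\log^2N}$.*

*Proof.* Parametrize the geodesic by $s\in[0,t]$, and write $f(s)$ and $\omega(s)$ for the values along it. The error formula for the trapezoidal rule, applied to $f''$, reads

$$f'(t)-f'(0)-\frac t2\big(f''(0)+f''(t)\big)=-\frac12\int_0^ts(t-s)f''''(s)\,ds.$$

If both endpoints are good, the left side is at least $nt-2\eta\sqrt n\ge nt/2$. Define the weighted average

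$$Y(x)=\frac6{t^3}\int_0^ts(t-s)\,\omega''''(s)\,ds$$

and the set $O=\{\omega_w\le1,\ \omega_{w'}\le1\}$. By (G1), goodness of both endpoints forces $\Pi\subset O$, and hence

$$\sum_{x\in\Pi\cap O}Y(x)\le-6n/t^2.\tag{15}$$

We have $\omega''''=\omega\,(h'^4+6h'^2h''+3h''^2+4h'h'''+h'''')$. By (10),

$$-C\omega\le\omega''''\le C\omega\,(1+h'^4).$$

On $O$, the bound $|h''|\le C$ gives $\omega(s)\le e^{Ct^2}\le2$ along the geodesic. So $Y\ge-C$ on $O$. Jensen's inequality in $s$, together with (9) at each point of the geodesic, gives $\int_OY^2d\lambda\le Cn$.

Next, $\int Y\,d\lambda=0$ because $\mathbb Ef$ is constant on $\mathcal M$. With $y=h'(0)$ we have $\omega(s)\le C\omega_we^{|y|}$ and $|h'(s)|\le|y|+C$. Therefore (9) and (11) give $\int_{\omega_w>1}|Y|\,d\lambda\le Cn$. The same holds at $w'$, so $|\int_OY\,d\lambda|\le Cn$.

Since $e^{-Y}-1\le-Y+CY^2$ when $Y$ is bounded below, (7) yields

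$$\mathbb E\exp\Big(-\sum_{x\in\Pi\cap O}Y(x)\Big)\le e^{Cn}.$$

The probability of (15) is thus at most $e^{Cn-6n/t^2}\le e^{-n\log^2N}$. □

### C.5 Decorrelation at Long Distances

**Lemma 7.** *Uniformly over pairs at geodesic distance $t\in[\log N,\log^3d]$, we have $\mathbb E[\Lambda_w\Lambda_{w'}]\le(1+o(1))g^2$.*

*Proof.* Let $\hat w$ be the geodesic midpoint, and let $\hat m_b$ be the cosines at $\hat w$. Let $\vartheta_b$ be the angle between $w^b$ and $w'^b$. Then

$$\omega_w\omega_{w'}=\omega_{\hat w}^2\exp\Big(-2\beta r_d\,d\sum_b\big(1-\cos(\vartheta_b/2)\big)\hat m_b\Big),\qquad d\sum_b\big(1-\cos(\vartheta_b/2)\big)\asymp t^2.$$

The exponential is at most $e^{-2ct^2}$ on the set $W$ associated with $\hat w$, and at most $e^{Ct^2}$ everywhere. Lemma 3 gives

$$\int\min(1,\omega_w)\min(1,\omega_{w'})\,d\lambda\le\varphi(e^{-ct^2})+e^{Ct^2-cN}\le e^{-c\log^2N}.\tag{16}$$

Take independent Gaussian vectors $\xi,\xi'$ at $w,w'$ as in C.2. Set $\Xi=H_we^{i\omega_wy_\xi}$, and define $\Xi'$ likewise. Use (7) and the identity $\Xi\Xi'-1=(\Xi-1)+(\Xi'-1)+(\Xi-1)(\Xi'-1)$ to obtain

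$$\mathbb E[\Lambda_w\Lambda_{w'}]=\mathbb E_{\xi,\xi'}\exp\Big(-\psi_{H_w}(\xi)-\psi_{H_{w'}}(\xi')+\int(\Xi-1)(\Xi'-1)\,d\lambda\Big).$$

We have $|\Xi-1|\le C(1+\sqrt N\|\xi\|)\min(1,\omega_w)$. If $\|\xi\|,\|\xi'\|\le N^{10}$, the last integral is $o(1)$ by (16). This region contributes at most $(1+o(1))g^2$.

The complementary region has probability at most $e^{-cN^4}$. The integrand is the expectation of $\mathcal L_w\mathcal L_{w'}$ times a complex number of modulus one. By (14) its modulus is at most $e^{B^2n}$, so this region contributes $o(g^2)$. □

### C.6 The Second Moment

**Proposition 3.** *Any deterministic geodesic ball $\mathcal B\subset\mathcal M$ of radius $R=\frac12\log^3d$ contains a good point w.h.p.*

*Proof.* Let $X=\int_{\mathcal B}\Lambda_w\mathbf 1_{w\text{ good}}\,dw$ and $\bar X=g\,\mathrm{vol}(\mathcal B)$. Lemma 5 gives $\mathbb EX=(1-o(1))\bar X$. Put $v_0=(\eta/\sqrt{nN})^{N'}$. By (8) and (14),

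$$\bar X\ge e^{-CN}R^{N'}v_0.$$

Write $\mathbb EX^2$ as an integral over pairs. By Lemma 7, pairs at distance at least $\log N$ contribute at most $(1+o(1))\bar X^2$.

At a good point $\Lambda_w\le e^{Cn}$. By (8), pairs at distance at most $t_0$ therefore contribute at most $e^{Cn}v_0\bar X$. By Lemma 6, pairs at distance in $[t_0,t_1]$ contribute at most $e^{Cn-n\log^2N}\mathrm{vol}(\mathcal B)$. This is smaller than the previous bound, because $gv_0\ge e^{-CN\log N}$.

To cover all distances below $\log N$, partition $\mathcal B$ into the Voronoi cells of a maximal $t_1/2$-separated set. The cells have diameter at most $t_1$. By (8), each is within distance $\log N$ of at most $(C\log^2N)^{N'}$ cells. Let $X_i$ be the part of $X$ coming from cell $i$. The preceding paragraph gives $\sum_i\mathbb EX_i^2\le e^{Cn}v_0\bar X$. Since $2X_iX_j\le X_i^2+X_j^2$, pairs at distance below $\log N$ contribute at most

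$$(C\log^2N)^{N'}e^{Cn}v_0\bar X\le e^{Cn}\Big(\frac{\log^2N}{R}\Big)^{N'}\bar X^2\le e^{Cn-N'\log\log N}\bar X^2=o(\bar X^2).$$

Hence $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. □

## D FORMAL DERIVATIONS: MAIN RESULTS

### D.1 Proof of Theorem 3

**1. Removing the Poisson approximation.** Let $K_0=K-|S|$. Extend the prototypes outside $S$ to an infinite independent sequence. Let $\Pi$ consist of its first $K_1$ terms, where $K_1$ is an independent Poisson variable of mean $K_0$. W.h.p. $|K_1-K_0|\le K^{2/3}$. Write

$$Z=(2K_0-K_1)\mathcal Z+\sigma\tilde F.$$

Then $\sigma(\tilde F-F)$ consists of the terms indexed by $S$ and, up to sign, a centred partition function of $|K_1-K_0|$ prototypes.

Consider the Euclidean ball of radius $\log^3d$ about $\bar A^\top z^\circ$. By hypothesis, the terms in $S$ and their first three derivatives are at most $e^{(\chi-\varepsilon)N+o(N)}$ there. Lemma 2, conditionally on $K_1$, bounds the centred part and its first three derivatives by $e^{N\chi(2\alpha/3,\kappa)+o(N)}$ w.h.p. Moreover $\chi(2\alpha/3,\kappa)\le\chi-\alpha/6$. By Lemma 3, $\tilde F-F$ is therefore at most $e^{-cN}$ in $C^3$ on this ball.

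By Proposition 3, w.h.p. there is a good point $w$ within $R$ of $(r_d/r)\bar A^\top z^\circ$. Let $z_w\in\mathcal R(r_d)$ be its preimage. These probabilities are uniform in $z^\circ$ by rotation invariance. It remains to find an attractor within $o(1)$ of $z_w$.

**2. Local coordinates.** Up to a positive constant factor, $e^{-\beta\mathcal E}$ equals $V+U$, where

$$V(z)=\Omega\,e^{-\beta(\bar{\mathcal E}(z)-\bar{\mathcal E}(z_w))},\qquad U(z)=e^{-\beta(\|z\|^2-\|z_w\|^2)/2}\,\tilde F(\bar A^\top z).$$

Here $\Omega=(2K_0-K_1)\mathcal Z(w)/\sigma$, and $\Omega\ge e^{cN}$ by Lemma 3.

Write $z=\exp_{z_w}(v)+y$, where $v$ is tangent and $y$ is normal to $\mathcal R(r_d)$ at $z_w$. Consider the domain

$$\mathcal D=\{\|v\|\le N^{-7},\ \|y\|\le\Omega^{-1/3}\}.$$

The chart has bounded derivatives up to order four. By (G4), $U$ and its first three derivatives are at most $N^6$ on $\mathcal D$. Since prototypes have norm $\sqrt N$, the first four derivatives of $V$ are at most $\Omega N^6$. Lemma 1 therefore gives

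$$V(v,0)=\Omega,\qquad\partial_yV(v,0)=0,\qquad\partial_y^2V\preceq-c\Omega\ \text{ on }\mathcal D.\tag{17}$$

On $y=0$, the function $U$ is $f$ minus a constant, up to an exponentially small error. So (G2), (G3) and the third-derivative bound give

$$\|\partial_vU(0,0)\|\le2\eta\sqrt n,\qquad\partial_v^2U\preceq-n/2\ \text{ on }\mathcal D.$$

**3. A nondegenerate maximum.** These bounds imply

$$(V+U)(v,y)-(V+U)(0,0)\le\Big(2\eta\sqrt n\|v\|-\frac n4\|v\|^2\Big)+\Big(N^6\|y\|-c\Omega\|y\|^2\Big).$$

The first bracket is at most $4\eta^2$ everywhere, and at most $-nN^{-14}/8$ when $\|v\|=N^{-7}$. The second is at most $CN^{12}/\Omega$ everywhere, and at most $-c\Omega^{1/3}$ when $\|y\|=\Omega^{-1/3}$. The right side is thus negative on $\partial\mathcal D$, and $V+U$ has an interior maximizer.

At this maximizer $\partial_yV=-\partial_yU$, so (17) gives $\|y\|\le CN^6/\Omega$. Taylor expansion in $y$, using the first two identities in (17), gives

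$$\|\partial_v^2V\|\le\Omega N^6\|y\|^2=o(1),\qquad\|\partial_v\partial_yV\|\le\Omega N^6\|y\|\le CN^{12}.$$

The Hessian of $V+U$ therefore has diagonal blocks at most $-n/3$ and $-c\Omega$, and an off-diagonal block of norm $O(N^{12})$. Since $\Omega\ge e^{cN}$, it is negative definite. The maximizer is an attractor, at distance at most $R+o(1)$ from $z^\circ$. □

### D.2 Proof of Theorem 1(i)

Fix a tuple of distinct indices. Let $S=\{\mu_1,\dots,\mu_L\}$ and $z^\circ=rk_{\boldsymbol\mu}$. The classes are singletons, so $z^\circ\in\mathcal R(r)$. W.h.p. $\beta\langle z^\circ,k_{\mu_a}\rangle=\kappa N/L+o(N)$ for each $a$. By (4), Theorem 3 gives an attractor $z$ within $\log^3d$ of $z^\circ$.

At $z$ we have $\ell^a_{\mu_a}=rd+o(d)$. A union bound shows that w.h.p. every other key in bank $a$ has cosine at most $\sqrt{1-e^{-2L\alpha}}+o(1)$ with $k^a_{\mu_a}$. This is bounded away from $1$, so $z$ realizes $\boldsymbol\mu$. □

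### D.3 Proof of Theorem 1(ii)

Fix a tuple of distinct indices, with index set $S$. Suppose that $z$ is a local minimum with $\cos(z^a,k^a_{\mu_a})\ge1-\varepsilon$ for all $a$. Write $\|z^a\|=\rho_a\sqrt d$. We derive a contradiction on a high-probability event that does not depend on $z$.

**1. Consequences of stability.** We have $z=\mathbb E_pk$ and $\beta\,\mathrm{Cov}_p(k)\preceq\mathrm{Id}$. The trace of block $a$ gives $\beta(1-\rho_a^2)\le1$, so $\rho\in[r,1]^L$.

The covariance bound also gives $\beta p_\mu\|k_\mu-z\|^2\le1$ for every $\mu$. For $b\ne a$, the key $k^b_{\mu_a}$ is nearly orthogonal to $z^b$. Hence $\|k_{\mu_a}-z\|^2\ge d/2$ for small $\varepsilon$, and $p(S)=O(1/d)$.

**2. The radii.** For $s\in\mathbb R^L$, define the convex function

$$\Psi_z(s)=\frac1d\log\sum_{\nu\notin S}\exp\Big(\beta\sum_as_a\langle z^a/\rho_a,\,k^a_\nu\rangle\Big).$$

By step 1, the fixed-point equation gives $\nabla\Psi_z(\rho)=\beta\rho+O(1/d)$.

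Replacing each $z^a/\rho_a$ by $k^a_{\mu_a}$ changes $\Psi_z$ by at most $C\sqrt\varepsilon$ on $[0,2]^L$. The resulting function converges uniformly on that cube, in probability, to

$$\Psi(s)=\max\Big\{L\alpha+\sum_a\big(\beta s_am_a-I(m_a)\big):\ \sum_aI(m_a)\le L\alpha\Big\}.$$

This is the usual REM computation. The number of indices whose cosine vector lies in a fixed small box is binomial. W.h.p. it is at most $e^{o(d)}$ times its mean, it vanishes if the mean is exponentially small, and it is asymptotic to the mean if the mean is exponentially large. Refining a finite partition into boxes gives the formula.

The maximizer $m^*(s)$ is unique and continuous, so $\Psi$ is $C^1$ with gradient $\beta m^*$. A convex function uniformly close to $\Psi$ has gradient uniformly close to $\nabla\Psi$ on $[r,1]^L$, by comparison of difference quotients. Therefore $\|m^*(\rho)-\rho\|$ is as small as we wish once $\varepsilon$ is small and $d$ is large.

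The Lagrange conditions give $m_a^*(s)=M(\theta\beta s_a)$ for some $\theta\in(0,1]$. If $s_a>r$, then $m^*_a(s)\le M(\beta s_a)<s_a$. So the only possible solution of $m^*(s)=s$ in $[r,1]^L$ is $(r,\dots,r)$, and the constraint then requires $I(r)\le\alpha$.

If $\alpha<I(r)$, compactness gives a contradiction for small $\varepsilon$. Otherwise it shows that, for any prescribed $\delta>0$, a sufficiently small $\varepsilon$ forces $\|z-rk_{\boldsymbol\mu}\|\le\delta\sqrt N$.

**3. The tangential force.** Now $I(r)\le\alpha<\alpha_{\rm ch}$, so (2) and (3) give $\chi<\kappa/L$. Let $P$ project each block orthogonally to $z^a$. At a fixed point $P\nabla Z(z)=0$. Also $P\nabla\mathcal Z(z)=0$, because $\mathcal Z$ depends only on the block norms. Lemma 2, applied to the prototypes outside $S$, gives w.h.p.

$$\Big\|\sum_ae^{\beta\langle z,k_{\mu_a}\rangle}Pk_{\mu_a}\Big\|\le e^{(\chi+\beta\delta)N+o(N)}.$$

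The Gram matrix of the vectors $Pk_{\mu_a}$ is $d\,[(L-1)\mathrm{Id}+O(\sqrt\varepsilon)+o(1)]$. For small $\varepsilon$ the left side is therefore at least $e^{(\kappa/L-\beta\delta)N-o(N)}$. Choosing $2\beta\delta<\kappa/L-\chi$ gives a contradiction. □

### D.4 Proof of Proposition 1

W.h.p. $\|\bar Ak_\mu\|^2=N/q+o(N)$. At $z=\bar Ak_\mu$, the term $\mu$ of the partition function is thus $e^{\beta N/q+o(N)}$. Given $k_\mu$, the remaining terms have total expectation at most $Ke^{\beta^2\|\bar Ak_\mu\|^2/2}$, since $\|\bar A^\top\|\le1$. For $q=1$ this expectation is $e^{(\alpha+\zeta(\beta))N+o(N)}$.

Under either hypothesis, Markov's inequality gives $1-p_\mu\le e^{-cN}$ w.h.p. Scores change by $O(\sqrt N)$ on the unit ball about $z$, so the bound persists there. On that ball both $T-\bar Ak_\mu$ and $DT=\beta\,\mathrm{Cov}_p(\bar Ak)$ are exponentially small. The contraction theorem gives the attractor. □

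### D.5 Proof of Theorem 2

Since $\frac12\log\beta\le\alpha_{\rm ch}<1/8$, we have $\beta<e^{1/4}$. Hence $(\beta-\beta^2/2)/q>0.45/L>1/(2L^2)$, and Proposition 1 gives retrieval.

Fix a tuple of distinct indices, with index set $S$. Put $\Gamma=\bar A\bar A^\top$. Its rows sum to $1$ and its diagonal entries are $1/q$. Its other entries are at most $(q-1)/q^2$, because the rows of $A$ are distinct.

For a class $\mathcal C$ of size $L_{\mathcal C}\in[q,L]$, set

$$h_{\mathcal C}=\sum_{a\in\mathcal C}(\bar Ak_{\mu_a})^a,\qquad (z^\circ)^a=r\sqrt d\,\frac{h_{\mathcal C}}{\|h_{\mathcal C}\|}\quad(a\in\mathcal C).$$

Then $z^\circ\in\mathcal R(r)$. W.h.p. $\|h_{\mathcal C}\|^2=dL_{\mathcal C}/q+o(d)$, and for $a\in\mathcal C$ and every $a'$,

$$\ell^a_{\mu_{a'}}(z^\circ)=rd\sqrt{q/L_{\mathcal C}}\;\Gamma_{aa'}+o(d).\tag{18}$$

Summing over $a$ gives $\beta\langle z^\circ,\bar Ak_{\mu_{a'}}\rangle\le\kappa d+o(d)$. By (4) and Theorem 3, an attractor $z$ lies within $\log^3d$ of $z^\circ$. Its logits differ from those of $z^\circ$ by $o(d)$.

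By (18), $\mu_a$ has logit at least $rd/\sqrt{qL}-o(d)$ in modality $a$, and it beats the other members of $S$ by at least $cd$. For $\nu\notin S$, the logit $\ell^a_\nu(z^\circ)$ is conditionally sub-Gaussian with variance proxy $r^2d/q$. W.h.p. all these logits are at most $rd\sqrt{2\alpha L/q}+o(d)$. Since $\alpha<1/(2L^2)$, this is also smaller by at least $cd$. Hence $z$ realizes $\boldsymbol\mu$. □

### D.6 Proof of Proposition 2

Fix a tuple of distinct indices and consider the segment $\{sk_{\boldsymbol\mu}:r/2\le s\le1\}$. Since $\alpha>I(M(\beta))\ge I(M(\beta s))$, equation (6) gives $\chi(\alpha,\beta s)<\alpha+\zeta(\beta s)$. The terms indexed by the tuple have exponent

$$\beta s/L\le I(1/L)+\zeta(\beta s)<\alpha+\zeta(\beta s).$$

Both gaps are uniform in $s$. Cover the segment with finitely many balls of radius $\delta\sqrt N$, for a small $\delta$, and apply Lemma 2 to the doubled balls. W.h.p., throughout the $\delta\sqrt N$-neighbourhood of the segment, $Z-(K-L)\mathcal Z$ and its gradient are exponentially smaller than $K\mathcal Z$. In that neighbourhood, for some $c>0$,

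$$T(z)^a=\sqrt d\,M_d\big(\beta\|z^a\|/\sqrt d\big)\frac{z^a}{\|z^a\|}+O(e^{-3cd}).$$

The main term preserves the direction of each block. Since $M$ is concave on $[0,\infty)$ and $\beta M'(\beta r)<1$, the map $s\mapsto M_d(\beta s)$ is an increasing contraction on a fixed neighbourhood of $[r,1]$. Its orbit from $1$ decreases to $r_d$.

By induction on $t\le e^{cd}$, each radius $\|z^a_t\|/\sqrt d$ is within $Ce^{-3cd}$ of that orbit, and each direction has moved by at most $Cte^{-3cd}$. These bounds keep the trajectory in the neighbourhood, which closes the induction and proves the claim. □
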